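# From Mutual to Serial Independence: A Square-Root Law for Bounded, Robustly Testable Alternatives

Claude

*Autonomous unpublished manuscript*

## Abstract

Tests of serial independence are usually obtained by applying a test of mutual independence to windows of $p$ consecutive observations. This paper studies how many observations the passage from one problem to the other must cost. Consider any class of window laws whose densities with respect to a fixed product measure are at most $M$. Suppose that $m$ independent windows separate this class from mutual independence, even after a perturbation of size $\delta$ in total variation. For a stationary sequence with $\beta$-mixing time $\tau$, thinning gives a serial test with order $m\tau$ observations. It is shown that, for fixed $p$, $M$, $\delta$ and for $\tau\le m$, order $m\sqrt\tau$ observations always suffice, and that some classes require as many. Nothing is assumed about smoothness or about the form of the original test. The serial test keeps its level under every independent and identically distributed sequence. If either the density bound or the robustness is dropped, thinning can be optimal. A second theorem needs only the density bound: a test of mutual independence of level $e^{-\tau}$ yields a serial test of constant level, at the cost of a logarithmic factor. The serial tests come from a minimax argument and are not claimed to be efficiently computable.

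**Keywords:** Minimax testing, mixing time, Möbius transformation, mutual independence, serial independence

## 1. Introduction

Mutual independence of $p$ random vectors and serial independence of a stationary sequence have long been tested with the same statistics. The sequence is cut into windows of length $p$, and the windows are treated as a sample. Ghoudi et al. (2001), Genest and Rémillard (2004), and Kojadinovic and Yan (2011) did this with the Möbius transformation of distribution functions and copulas. Bilodeau and Guetsop Nangue (2017) did it with characteristic functions, which led to tests of the distance covariance and $HSIC$ types. Their Theorems 5 and 7 show that, under the null hypothesis, the Möbius processes of the two problems have Gaussian limits of the same form. Li et al. (2026) give a recent treatment of $HSIC$ in the serial case.

The agreement under the null hypothesis leaves open whether the two problems are equally hard. Under a serial alternative, the windows are dependent in a way that the law of one window does not determine, and this dependence may conceal the signal. If a class of departures from mutual independence can be detected from $m$ independent windows, how long a trajectory is needed?

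Much is known about $m$. Optimal tests are available for contingency tables (Acharya et al., 2015; Diakonikolas et al., 2021) and for smooth densities (Berrett et al., 2021; Albert et al., 2022; Kim et al., 2022). Optimality results beyond independent and identically distributed (i.i.d.) sampling concern particular problems. Identity testing for Markov chains was studied by Daskalakis et al. (2018), Wolfer and Kontorovich (2020), and Fried and Wolfer (2022). Garg et al. (2023) and De Palma et al. (2025) treated independent observations with different laws. Yao et al. (2026) considered independence between two series. For an arbitrary class and an arbitrary test, the only earlier transfer known to the author is thinning (Yu, 1994). It keeps one window per mixing time $\tau$ and uses order $m\tau$ observations.

The main result of this paper replaces $m\tau$ by $m\sqrt\tau$ when $\tau\le m$. It applies to every class of alternatives with uniformly bounded densities which remains testable after a small fixed perturbation. The order $m\sqrt\tau$ is exact in the worst case over such classes. The theorem uses no property of the original test except its error probabilities. In this respect it resembles the theorem of Blanc and Valiant (2025) on adaptive and oblivious contamination, which concerns a different departure from i.i.d. sampling.

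The square root has the following origin. The trajectory is cut into nearly independent blocks of length about $\tau$. An interpolation inequality shows that dependence within blocks cannot destroy the evidence which $m$ independent windows would supply. It can only concentrate this evidence on an event of probability about $1/\tau$. If that event is caused by a single unusual block, it amounts to a small perturbation of the window law, and robustness disposes of it. Otherwise it involves at least two blocks. Lengthening the trajectory by a factor $r$ then makes it about $r^2$ times more likely.

Section 2 defines the two sample sizes. Section 3 states the transfer theorems and the lower bounds. Section 4 presents the interpolation inequality and the amplification step. Section 5 gives applications to Möbius interactions, to polynomial mixing, and to other null hypotheses. All proofs are in the appendix.

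## 2. Mutual and Serial Sample Sizes

Fix $p\ge2$ and $d\ge 1$. Unless stated otherwise, $C$ and $c$ denote positive constants depending only on $p$. The total variation distance is $\|P-Q\|=\sup_A|P(A)-Q(A)|$. Tests may be randomized.

Let $\mathcal C$ be a nonempty class of laws of a vector $(Z^{(1)},\dots,Z^{(p)})$ with components in $\mathbb R^d$. The *mutual sample size* $m(\mathcal C)$ is the least $m$ for which some test, based on $m$ independent copies, rejects with probability at most $1/3$ under every product law and at least $2/3$ under every law in $\mathcal C$.

Let $(Y_t)$ be a stationary sequence in $\mathbb R^d$. Its *window law* is the law of $(Y_1,\dots,Y_p)$. The mixing coefficient $\beta(\tau)$ is the total variation distance between the joint law of $(Y_t)_{t\le0}$ and $(Y_t)_{t\ge\tau}$ and the product of their two laws. A trajectory of length $n$ is said to have *mixing time* $\tau$ if

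$$
n\beta(\tau)\le\tau/100. \tag{1}
$$

Throughout, $\tau$ is an integer and $\tau\ge20p$. Increasing $\tau$ only weakens (1). The condition holds when $\beta(\tau)=0$. It also holds for $\tau\ge t_0\log(100n)$ when $\beta(t)\le e^{-t/t_0}$.

The *serial sample size* $n(\mathcal C,\tau)$ is the least $n$ for which some test based on $Y_1,\dots,Y_n$ has the following two properties.

1. It rejects with probability at most $1/3$ under every i.i.d. sequence.
2. It rejects with probability at least $2/3$ under every stationary sequence which satisfies (1) and has its window law in $\mathcal C$.

The numbers $1/3$ and $2/3$ are conventional. The tests below operate on blocks, and a majority vote over $O(\log(1/\alpha))$ groups of blocks gives level $\alpha$ and power $0.99-\alpha$.

Thinning gives, for every class,

$$
n(\mathcal C,\tau)\le C\tau\, m(\mathcal C). \tag{2}
$$

Two conditions are used to improve on (2). The first is a bound on the alternatives. For some probability measure $\nu$ on $\mathbb R^d$ and some $M\ge1$,

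$$
Q\le M\lambda\quad\text{for all }Q\in\mathcal C,\qquad\text{where }\lambda=\nu^{\otimes p}. \tag{3}
$$

Condition (3) concerns one window only. Longer stretches of the sequence may have singular laws, and the null hypothesis is unrestricted. On an alphabet of $K$ letters, (3) always holds with $M=K^p$.

The second condition is that power survives a small perturbation. For $0<\delta\le1$, let

$$
\mathcal C^\delta=\{Q':\ Q'\le2M\lambda\ \text{ and }\ \|Q'-Q\|\le\delta\text{ for some }Q\in\mathcal C\}.
$$

Only the alternative is enlarged, so no tolerance is required near the null hypothesis. For example, if the laws in $\mathcal C$ are at distance at least $\varepsilon$ from all product laws, those in $\mathcal C^{\varepsilon/2}$ are at distance at least $\varepsilon/2$.

## 3. Transfer Theorems

### 3.1 The Square-Root Law

**Theorem 1** *Assume (3), let $0<\delta\le1$, and suppose $m(\mathcal C^\delta)\le m$. Then*

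$$
n(\mathcal C,\tau)\le C\left[\left(m\sqrt\tau+\tau\sqrt m\right)\log\frac{eM}{\delta}+\frac{\tau\log^2\tau}{\delta}\right]. \tag{4}
$$

*In particular, if $\tau\le m$, then $n(\mathcal C,\tau)\le C'm\sqrt\tau$, where $C'$ depends only on $p$, $M$ and $\delta$.*

The dimension $d$ enters only through $m$ and $M$. The input may be any test with the required power on $\mathcal C^\delta$, for instance a Fisher or Tippett combination of Möbius statistics. The output is a different test, which depends on $\mathcal C$ and $\tau$.

### 3.2 Trading Level for Dependence

The next result needs no robustness and no relation between $m$ and $\tau$.

**Theorem 2** *Assume (3). Suppose that a test based on $m$ independent windows has level $e^{-\tau}$ under every product law and power at least $2/3$ on $\mathcal C$. Then*

$$
n(\mathcal C,\tau)\le Cm\log(eMm).
$$

*If the power is at least $2/3$ on $\mathcal C^\delta$, then $n(\mathcal C,\tau)\le Cm\log(eM/\delta)$.*

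Thus, under (3), a mixing time $\tau$ costs no more than a significance level $e^{-\tau}$ costs with independent windows, up to the logarithm. When small levels are cheap, this improves on Theorem 1.

### 3.3 Sharpness

Call $\mathcal C$ *$(m,\delta)$-testable* if the set of all laws within distance $\delta$ of $\mathcal C$ has mutual sample size at most $m$. Under (3), this implies $m(\mathcal C^\delta)\le m$.

**Theorem 3** *There are positive constants $c$, $\delta_0$ and $m_0$, depending only on $p$, for which the following statements hold.*

(i) *For $m\ge m_0$ and $\tau\le m$, some $(m,\delta_0)$-testable class satisfies (3) with $M=2^p$ and has $n(\mathcal C,\tau)\ge cm\sqrt\tau$.*

(ii) *For $\delta\le\delta_0$ and every $\tau$, some $(\lceil3/\delta\rceil,\delta)$-testable class satisfies (3) with $M=2^p$ and has $n(\mathcal C,\tau)\ge c\tau/\delta$.*

(iii) *If (3) is not imposed, then for $m\ge m_0$ and every $\tau$, some $(m,\delta_0)$-testable class has $n(\mathcal C,\tau)\ge cm\tau$.*

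*All three bounds hold even when the alternatives are required to satisfy $\beta(\tau)=0$.*

Part (ii) shows that the last term of (4) is needed, up to its logarithm. With $\delta$ of order $1/m$, it also shows that (2) cannot be improved without robustness. Part (iii) shows that (2) cannot be improved without a density bound. Theorem 1 and part (i) together give the exact order.

**Corollary 4** *Fix $p$, $M\ge2^p$ and $\delta\le\delta_0$. For $m\ge m_0$ and $20p\le\tau\le m$,*

$$
cm\sqrt\tau\ \le\ \sup\left\{n(\mathcal C,\tau):\ \mathcal C\text{ satisfies (3) for some }\nu,\ \ m(\mathcal C^\delta)\le m\right\}\ \le\ C'm\sqrt\tau .
$$

## 4. Tests Based on Blocks

A *block* consists of $2\ell$ consecutive disjoint windows. Leaving a gap of length $\tau$ after each block, one extracts $k$ blocks from a trajectory of length

$$
n=k(2p\ell+\tau). \tag{5}
$$

By induction on $k$, their joint law is within distance $(k-1)\beta(\tau)$ of the law of $k$ i.i.d. blocks. Under (1), this distance is at most $0.01$. It therefore suffices to work with i.i.d. blocks. The windows inside a block have the right marginal law, but are otherwise arbitrarily dependent.

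### 4.1 Replacing Independent Windows by Blocks

Let $\mathcal X$ be a finite set, whose elements are called points. Two models are compared, each with a finitely supported prior.

- In model 0, a law $F$ with full support on $\mathcal X$ is drawn once. All points, whether single or in blocks, are then i.i.d. with law $F$.
- In model 1, an exchangeable law $R$ on $\mathcal X^{2\ell}$ is drawn once. Blocks then have law $R$, single points have its marginal law $Q_R$, and all blocks and single points are independent.

Assume that, for some $D\ge1$,

$$
Q_R\le e^DF\quad\text{for all possible values of }R\text{ and }F. \tag{6}
$$

A *slot* contains a single point with probability $\theta=1/(192D)$ and is otherwise empty, independently of everything else. For two laws on a finite set, define

$$
\psi(P,P')=1-\sum_xP(x)^{1-\gamma}P'(x)^\gamma,\qquad\gamma=\frac1{4\ell+1}.
$$

Let $\Phi(i,u,r)$ be the value of $\psi$ between the laws, in models 1 and 0, of the following data: $i$ complete blocks, the first $u$ points of one further block, and $r$ slots.

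**Proposition 5** *Assume (6). Let $N\ge 1$, let $G$ be binomial with parameters $N$ and $1/(2\ell)$, and put $J=1+\lfloor N/\ell\rfloor+2G$. Then*

$$
\Phi(0,0,N)\le\mathbb E\,\Phi(J,0,0).
$$

As measured by $\psi$, arbitrarily dependent blocks with order $Dm$ points in all are therefore as informative as $m$ independent points. The proof replaces observations one at a time, in the spirit of the comparisons with erasure channels of Samorodnitsky (2016) and Polyanskiy and Wu (2017). The difficulty here is that model 0 is a mixture and not a product measure. It is resolved by a dichotomy. Either the next point of an open block can stand in for an independent point, or a comparison of two blocks gives evidence against exchangeability. That comparison uses a product of paired bets, as in Shekhar and Ramdas (2024).

Proposition 5 yields a test on blocks which may reject rarely, but does so much more often under the alternative than under the null hypothesis.

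**Proposition 6** *Assume (3). Suppose that a test based on $m$ independent windows has level $e^{-L}$ under every product law and power at least $0.56$ on $\mathcal C^\delta$, where $28\le L\le4\ell$. Put $k_0=1+(m/\ell)\log(eM/\delta)$. Then there exist*

- *a random integer $J$, independent of the data, with $1\le J\le J_*\le C[k_0+\log(4\ell/L)]$ and $\mathbb EJ^2\le Ck_0^2$,*
- *symmetric functions $f_j$ of $j$ blocks, with values in $[0,1]$, which depend on the observations only through a finite partition of $\mathbb R^d$,*
- *a number $\rho\ge L/(200\ell)$,*

*with the following properties. Under every i.i.d. sequence, $\mathbb Ef_J\le\rho/12$. For i.i.d. blocks in which the average of the $2\ell$ window laws belongs to $\mathcal C^{\delta/2}$, $\mathbb Ef_J\ge\rho$.*

### 4.2 Amplification by a U-statistic

Independent repetitions of this test would multiply the number of blocks by $1/\rho$ and give back (2). Reusing the blocks reduces the factor to $1/\sqrt\rho$. For $k$ blocks, let $U_k(f_j)$ be the average of $f_j$ over all subsets of $j$ blocks, and put

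$$
U=\sum_j\mathbb P(J=j)\,U_k(f_j). \tag{7}
$$

**Proposition 7** *Let $R$ be a law on a finite set, let $1\le J\le J_*$, and let the $f_j$ be symmetric with values in $[0,1]$. Let $0<\rho\le1$ and $0<\delta'\le1/(2J_*)$. Suppose that $\mathbb Ef_J\ge\rho$ under i.i.d. sampling from every law $R'\le R/(1-\delta')$. If*

$$
k\ge\frac{200\log^2(4/\rho)}{\delta'}\qquad\text{and}\qquad k^2\ge\frac{200\,\mathbb EJ^2}{\rho}, \tag{8}
$$

*then $\mathbb P(U\ge\rho/4)\ge0.9$ under i.i.d. sampling from $R$.*

The proof trims the blocks which have too much influence on $f_J$. What remains has a small linear term in its Hoeffding decomposition. The alternative between an influential small set and rapid growth of a probability is familiar from sharp thresholds (Friedgut, 1999). The linear term is bounded by the entropy argument of Impagliazzo et al. (2014).

## 5. Applications

### 5.1 Möbius Interactions in Categorical Sequences

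For $B\subseteq\{1,\dots,p\}$ with $|B|>1$, let

$$
\Delta_B=\sum_{A\subseteq B}(-1)^{|B\setminus A|}\,Q^{(A)}\otimes\bigotimes_{j\in B\setminus A}Q^{(j)},
$$

where $Q^{(A)}$ is the marginal law of the components in $A$. The Fourier transform of $\Delta_B$ is the Möbius transformation $\mu_B$ used by Bilodeau and Guetsop Nangue (2017).

The following result of Acharya et al. (2015) is needed here and in Theorem 3.

> **(ADK)** For $2\le q\le p$, product laws on $\{1,\dots,K\}^q$ can be separated from all laws at distance at least $\varepsilon$ from every product law, with both error probabilities at most $1/3$, using $CK^{q/2}/\varepsilon^2$ independent observations.

**Corollary 8** *Let $2\le q\le p$ and $0<\varepsilon\le1$. Let $\mathcal C$ consist of the laws on $\{1,\dots,K\}^p$ for which $\sum_x|\Delta_B(x)|\ge\varepsilon$ for some $B$ with $1<|B|\le q$. If $\tau\le K^{q/2}/\varepsilon^2$, then*

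$$
n(\mathcal C,\tau)\le C\left[\frac{K^{q/2}\sqrt\tau}{\varepsilon^2}\log\frac{eK}\varepsilon+\frac{\tau\log^2\tau}\varepsilon\right].
$$

These are the alternatives at which a dependogram of order $q$ is aimed. The marginal law is unknown and arbitrary, and no Markov structure is assumed.

### 5.2 Polynomial Mixing

Fix $p$, $M$ and $\delta$ in Theorem 1, and suppose $\beta(t)\le t^{-a}$ with $a\ge1/2$. Take $\tau=\lceil C_1m^{2/(2a+1)}\rceil$, so that $\tau\le 2C_1m$. The right side of (4) is then at most $C''\sqrt{C_1}\,m\sqrt\tau$, where $C''$ depends only on $p$, $M$ and $\delta$. Since $\tau^{a+1/2}\ge C_1m$, condition (1) holds when $C_1$ is large enough. Hence order

$$
m^{1+1/(2a+1)}
$$

observations suffice, whereas the thinning bound is of order $m^{1+1/a}$. No lower bound is claimed for this class of sequences.

### 5.3 Other Null Hypotheses

Proposition 5 does not use the product structure of the null law within a window. The square-root law therefore extends to other composite hypotheses.

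**Corollary 9** *Let $\mathcal N$ and $\mathcal C$ be any two classes of laws on an alphabet of $K$ letters, and let $0<\delta\le1$. Suppose that $m$ independent observations separate $\mathcal N$ from all laws within distance $\delta$ of $\mathcal C$, with both error probabilities at most $1/3$. Then i.i.d. sequences with law in $\mathcal N$ can be separated, with the same error probabilities, from stationary sequences which satisfy (1) and have marginal law in $\mathcal C$, using*

$$
n\le C\left[\left(m\sqrt\tau+\tau\sqrt m\right)\log\frac{eKm}\delta+\frac{\tau\log^2\tau}\delta\right]
$$

*observations. Here $C$ is an absolute constant.*

## 6. Conclusion

For bounded and robustly testable alternatives, and mixing times $\tau\le m$, the worst-case cost of passing from mutual to serial independence is a factor of order $\sqrt\tau$. The usual effective sample size $n/\tau$ is thus too pessimistic in this range. Each of the two conditions on the alternatives is needed.

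Several questions are left open. For $\tau>m$, it is not known whether the term $\tau\sqrt m$ in (4) can be lowered to $\tau$. When $M$ or $1/\delta$ grows, the upper and lower bounds differ by logarithmic factors. Finally, the functions $f_j$ solve a minimax problem of very large dimension. It would be useful to know when an efficient test of mutual independence can be turned into an efficient serial test with the same guarantee.

## Appendix A: Proofs

**Proof [Proposition 5]** Write $h(P,P')=\sum_x(\sqrt{P(x)}-\sqrt{P'(x)})^2$ and $\gamma'=\gamma/(1-\gamma)=1/(4\ell)$. Four properties of $\psi$ are used.

First, $0\le\psi\le1$, and $\psi$ does not increase when the same Markov kernel is applied to both laws. This follows from Hölder's inequality. In particular, $\Phi$ does not decrease when data are added.

Second, for two laws of a pair $(X,X')$, with $W(x)=P_X(x)^{1-\gamma}P'_X(x)^\gamma$,

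$$
\psi(P_{XX'},P'_{XX'})-\psi(P_X,P'_X)=\sum_xW(x)\,\psi(P_{X'|x},P'_{X'|x}). \tag{9}
$$

Third, when $P'$ has full support,

$$
\psi(P,P')\ge\gamma h(P,P'),\qquad\text{and}\qquad\psi(P,P')\le3D\gamma\, h(P,P')\ \text{ if }P\le e^DP'. \tag{10}
$$

The lower bound holds because $s\mapsto\sum P^{1-s}P'^s$ is convex, equals $1$ at $s=0$, and equals $1-h/2$ at $s=1/2$. For the upper bound, $1-e^{-y}\le y$ gives $\psi\le\gamma\sum P\log(P/P')$. The elementary inequality $y\log y-y+1\le(2+\log_+y)(\sqrt y-1)^2$ bounds the last sum by $(2+D)h$, as in Birgé and Massart (1998).

Fourth, if $\xi>0$ and $\mathbb E_{P'}\xi\le1$, then

$$
\psi(P,P')\ge(1-\gamma)\left(1-\mathbb E_P\,\xi^{-\gamma'}\right). \tag{11}
$$

Indeed, $P^{1-\gamma}P'^\gamma=(P\xi^{-\gamma'})^{1-\gamma}(P'\xi)^\gamma\le(1-\gamma)P\xi^{-\gamma'}+\gamma P'\xi$.

*One step.* Fix $(i,u,r)$ with $0\le u<\ell$. Let $x$ be a value of the corresponding data with positive probability in model 1. Define three conditional laws given $x$:

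- $P$ is the law of a new single point in model 1;
- $V$ is the law of the next point of the open block in model 1;
- $O$ is the law of any new point in model 0.

The laws $P$ and $O$ are averages of values of $Q_R$ and of $F$, respectively. Hence $P\le e^DO$.

Let $X_1,\dots,X_\ell$ be the next $\ell$ points of the open block, and $X_1',\dots,X_\ell'$ the first $\ell$ points of a new block. Let $\psi_2$ be the value of $\psi$ between the conditional laws of these $2\ell$ points in the two models. In model 1, by exchangeability, each $X_j$ has conditional law $V$ and each $X_j'$ has conditional law $P$. With the convention $0/0=0$, put

$$
g=\frac{P-V}{4(P+V)},\qquad \Lambda=\sum\frac{(P-V)^2}{P+V}\ \ge\ h(P,V),
$$

$$
z_j=g(X_j')-g(X_j),\qquad \xi=\prod_{j=1}^\ell(1+z_j).
$$

In model 0, the new points are i.i.d. given $F$ and $x$, so $\xi$ has conditional mean one. In model 1, conditionally on $x$, one has $|z_j|\le1/2$, $\mathbb Ez_j=\Lambda/4$ and $\mathbb Ez_j^2\le2\sum(P+V)g^2=\Lambda/8$.

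For $|z|\le1/2$, both $\log(1+z)\ge z-z^2$ and $\log^2(1+z)\le2z^2$ hold. Whatever the dependence among the $z_j$, it follows that

$$
\mathbb E\log\xi\ge\ell\Lambda/8,\qquad\mathbb E\log^2\xi\le\ell^2\Lambda/4,\qquad|\log\xi|\le\ell .
$$

Since $e^{-y}\le1-y+y^2$ for $|y|\le1$, and $\gamma'\ell=1/4$,

$$
1-\mathbb E\,\xi^{-\gamma'}\ge\frac{\gamma'\ell\Lambda}8-\frac{\gamma'^2\ell^2\Lambda}4=\frac{\gamma'\ell\Lambda}{16}.
$$

By (11), $\psi_2\ge\gamma\ell\, h(P,V)/16$. The triangle inequality for $\sqrt h$ and (10) now give

$$
\psi(P,O)\le6D\gamma\,[h(V,O)+h(P,V)]\le6D\left[\psi(V,O)+\frac{16}\ell\psi_2\right].
$$

Multiplying by $\theta=1/(192D)$ and using $1/32\le 1-1/(2\ell)$,

$$
\theta\,\psi(P,O)\le\left(1-\frac1{2\ell}\right)\psi(V,O)+\frac1{2\ell}\psi_2 .
$$

The left side is the conditional value of $\psi$ for one new slot. Multiply by $W(x)$, sum over $x$, and apply (9) to each of the three terms. The data $x$ and the $2\ell$ new points are part of $i+2$ complete blocks and $r$ slots. Therefore

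$$
\Phi(i,u,r+1)\le\left(1-\frac1{2\ell}\right)\Phi(i,u+1,r)+\frac1{2\ell}\,\Phi(i+2,0,r). \tag{12}
$$

*Iteration.* Consider a Markov chain started at $(0,0)$. From $(i,u)$ it jumps to $(i+2,0)$ with probability $1/(2\ell)$. Otherwise it moves to $(i,u+1)$, and this state is replaced by $(i+1,0)$ if $u+1=\ell$. Since $\Phi(i,\ell,r)\le\Phi(i+1,0,r)$, applying (12) $N$ times gives $\Phi(0,0,N)\le\mathbb E\,\Phi(i_N,u_N,0)$.

The number of jumps has the law of $G$, and there are at most $\lfloor N/\ell\rfloor$ replacements. After the last open block is completed, there are at most $J$ blocks. ■

**Proof [Proposition 6]** *Discretization.* Take a refining sequence of finite partitions of $\mathbb R^d$ which generates the Borel sets. The conditional expectations of the test function given the cells, under $\lambda^{\otimes m}$, converge to it in $L^1(\lambda^{\otimes m})$. Every law in $\mathcal C^\delta$ is at most $2M\lambda$. Hence one of these conditional expectations, say $\phi$, has power at least $0.55$ on all of $\mathcal C^\delta$.

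Merge the cells of $\nu$-measure zero into a cell of positive measure. The mean of $\phi$ under a product law equals the mean of the original test under another product law, obtained by spreading the mass of each cell according to $\nu$. Thus $\phi$ has level $e^{-L}$. Let $\mathcal X$ be the set of $p$-tuples of cells.

*Preprocessing.* Replace each observation independently, with probability $\eta=\delta/(2p)$, by a draw from $\nu$. Then permute the windows of each block at random, and record only the cells.

Under an i.i.d. sequence, the windows remain i.i.d. with a product law, which is now at least $\eta^p\lambda$. Next, consider a block whose average window law is in $\mathcal C^{\delta/2}$. The noise preserves $\lambda$ and changes a window with probability at most $\delta/2$. So the block becomes exchangeable, with a marginal law which is the image of a member of $\mathcal C^\delta$.

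Consequently, for any finitely supported priors on these two families, (6) holds with

$$
D=\log(2M\eta^{-p})\le C\log(eM/\delta).
$$

*Evidence in the slots.* Let $N=\lceil80m/\theta\rceil$. By Chebyshev's inequality, at least $m$ of $N$ slots are filled with probability at least $0.95$. Apply $\phi$ to the first $m$ filled slots, and accept if there are fewer. This test rejects with probability at most $e^{-L}$ in model 0 and at least $1/2$ in model 1.

Use (11) with $\xi=(1+e^L\,\mathbb I\{\text{reject}\})/2$. Since $\gamma'L\le1$, in model 1

$$
\mathbb E\,\xi^{-\gamma'}\le2^{\gamma'}\left[1-\tfrac12\left(1-e^{-\gamma'L}\right)\right]\le(1+\gamma')(1-\gamma'L/4).
$$

Hence $\Phi(0,0,N)\ge\gamma(L/4-1)$.

*Evidence in the blocks.* For any two laws, $\psi(P,P')=\mathbb E_P[1-(P'/P)^\gamma]$. Where $P\le24P'$, the integrand is at most $\gamma\log24$. Elsewhere it is at most $1$, and $P\le2(P-12P')$. Thus

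$$
\psi(P,P')\le\gamma\log24+2\sum(P-12P')_+ .
$$

Let $P_{1,j}$ and $P_{0,j}$ be the laws of $j$ blocks in the two models. Proposition 5 and $L\ge28$ give

$$
\mathbb E\sum(P_{1,J}-12P_{0,J})_+\ge\frac\gamma2\left(\frac L4-1-\log24\right)\ge\frac{\gamma L}{20}\ge\frac L{100\ell}. \tag{13}
$$

The law of $J$ does not depend on the priors. Since $N\le CDm$, one has $\mathbb EJ^2\le Ck_0^2$. Also, $\mathbb P(G\ge y)\le2^{-y}e^{N/(2\ell)}$. So there is $J_*\le C[k_0+\log(4\ell/L)]$ with $\mathbb P(J>J_*)\le L/(200\ell)$. Replace $J$ by $\min(J,J_*)$. The left side of (13) is then still at least $L/(200\ell)$.

*Minimax step.* The left side of (13) is the maximum, over families $(f_j)_{j\le J_*}$ with values in $[0,1]$, of

$$
\mathbb E_{\text{model 1}}f_J-12\,\mathbb E_{\text{model 0}}f_J .
$$

This expression is affine in $(f_j)$ and affine in the pair of priors. The families $(f_j)$ form a compact convex set of finite dimension, and the pairs of priors form a convex set. By the minimax theorem (Sion, 1958), a single family makes the expression at least $L/(200\ell)$ for all priors, and in particular for all point masses.

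Let $\rho$ be the infimum of $\mathbb Ef_J$ over the alternative block laws. Then $\rho\ge L/(200\ell)$, and $\mathbb Ef_J\le\rho/12$ under every null law. Averaging $f_j$ over the preprocessing and over permutations of its $j$ arguments completes the proof. ■

**Proof [Proposition 7]** Assume without loss of generality that $R$ has full support. Let $X_1,X_2,\dots$ be i.i.d. with law $R$, and write $\pi_j=\mathbb P(J=j)$ and $b=\log(4/\rho)$. Note that (8) implies $k\ge J_*$.

*Trimming.* For a function $w$ with values in $[0,1]$, put

$$
\rho(w)=\mathbb E\Big[f_J(X_1,\dots,X_J)\prod_{i\le J}w(X_i)\Big].
$$

If $\mathbb Ew\ge1-\delta'$, the hypothesis applies to $R'=wR/\mathbb Ew$. It gives $\rho(w)\ge(1-\delta')^{J_*}\rho\ge\rho/2$.

On the compact set $\{w:\mathbb Ew\ge1-\delta'\}$, choose $w$ to minimize

$$
\log\rho(w)+\frac b{\delta'}\,\mathbb E(1-w). \tag{14}
$$

At $w=1$ the value of (14) is at most $0$. When $\mathbb Ew=1-\delta'$, it is at least $\log2$. Hence the minimizer has $\mathbb Ew>1-\delta'$. For this $w$, define

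$$
g_j=f_j\prod_{i\le j}w(X_i),\qquad\rho_j=\mathbb Eg_j,\qquad\rho_*=\sum_j\pi_j\rho_j=\rho(w)\ge\rho/2,
$$

$$
a_j(x)=\mathbb E(g_j\mid X_1=x),\qquad a(x)=\sum_j\pi_j\,j\,a_j(x).
$$

If $w(x)=0$, then $a(x)=0$. If $w(x)>0$, then $w(x)$ may be decreased slightly without leaving the constraint set. So the derivative of (14) with respect to $w(x)$ is at most zero. Since $\partial\rho(w)/\partial w(x)=R(x)a(x)/w(x)$, this gives

$$
0\le a(x)\le b\rho_*/\delta'\quad\text{for all }x. \tag{15}
$$

*The linear term.* For $g\ge0$, let $\operatorname{Ent}(g)=\mathbb E(g\log g)-\mathbb Eg\log\mathbb Eg$. The relative entropy of a law with respect to a product measure is at least the sum of the relative entropies of its marginals. Applying this to the density $g_j/\rho_j$, and using $g_j\le1$,

$$
j\operatorname{Ent}(a_j)\le\operatorname{Ent}(g_j)\le\rho_j\log(1/\rho_j).
$$

All three terms are zero if $\rho_j=0$. The functional $\operatorname{Ent}$ is convex and positively homogeneous, and $y\log(1/y)$ is concave. Therefore

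$$
\operatorname{Ent}(a)\le\sum_j\pi_j\rho_j\log(1/\rho_j)\le\rho_*\log(1/\rho_*)\le b\rho_* .
$$

The second derivative of $y\log y$ is $1/y$, so $\operatorname{Var}(a)\le2(\max a)\operatorname{Ent}(a)$. By (15),

$$
\operatorname{Var}(a)\le2b^2\rho_*^2/\delta'. \tag{16}
$$

*The higher terms.* Let $U_*=\sum_j\pi_jU_k(g_j)$. Then $U\ge U_*$ and $\mathbb EU_*=\rho_*$. Let $\sigma_{j,s}^2$ be the variance of the degenerate kernel of order $s$ in the Hoeffding decomposition of $g_j$. Then

$$
\operatorname{Var}(g_j)=\sum_{s\ge1}\binom js\sigma_{j,s}^2\le\rho_j,\qquad\operatorname{Var}U_k(g_j)=\sum_{s\ge1}\binom js^2\binom ks^{-1}\sigma_{j,s}^2 .
$$

Since $\binom js/\binom ks\le(j/k)^s$, the part of $U_k(g_j)$ of order at least two has variance at most $(j/k)^2\rho_j$. By the Minkowski and Cauchy-Schwarz inequalities, the corresponding part of $U_*$ has variance at most

$$
\Big(\sum_j\pi_j\frac jk\sqrt{\rho_j}\Big)^2\le\frac{\rho_*\,\mathbb EJ^2}{k^2}.
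$$

This part is orthogonal to the linear part, which is $k^{-1}\sum_{i\le k}[a(X_i)-\mathbb Ea]$. By (16) and (8),

$$
\operatorname{Var}U_*\le\rho_*^2\left[\frac{2b^2}{\delta'k}+\frac{2\,\mathbb EJ^2}{\rho k^2}\right]\le\frac{\rho_*^2}{50}.
$$

Chebyshev's inequality gives $\mathbb P(U_*<\rho_*/2)\le0.08$, and $\rho_*/2\ge\rho/4$. ■

**Proof [Theorem 1]** A majority vote over a constant number of independent copies of the given test has level $e^{-28}$ and power at least $2/3$ on $\mathcal C^\delta$. Apply Proposition 6 to it with $L=28$ and $\ell=\max\{7,\min(\tau,m)\}$. Then

$$
\rho\ge\frac c\ell,\qquad k_0\le C\,\frac m\ell\log\frac{eM}\delta,\qquad J_*\le C(k_0+\log\ell).
$$

Put $\delta'=\min\{\delta/2,1/(2J_*)\}$, and let $k$ be the least integer satisfying (8). Since $\log^3\ell\le C\sqrt\ell$,

$$
k\le C\left[k_0\sqrt\ell+(k_0+\log\ell)\log^2\ell+\frac{\log^2\ell}\delta\right]\le C\left[k_0\sqrt\ell+\frac{\log^2\ell}\delta\right]. \tag{17}
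$$

The serial test extracts $k$ blocks and rejects when the statistic $U$ in (7) is at least $\rho/4$. Under an i.i.d. sequence, $\mathbb EU\le\rho/12$. The level is then at most $1/3$ by Markov's inequality.

Now let the window law be $Q\in\mathcal C$, and let $R$ be the law of one discretized block. Any $R'\le R/(1-\delta')$ is obtained by reweighting the original block law by $dR'/dR$. The average window law $Q'$ of the reweighted block satisfies $Q'\le Q/(1-\delta')$. Hence $Q'\le2M\lambda$ and $\|Q'-Q\|\le\delta'$, so $Q'\in\mathcal C^{\delta/2}$.

Proposition 6 thus verifies the hypothesis of Proposition 7. The power is at least $0.9$ for i.i.d. blocks, and at least $0.89$ under (1).

Finally, $\ell\le\tau$, so (5) gives $n\le Ck\tau$. Together with (17) and $m\tau/\sqrt\ell\le m\sqrt\tau+\tau\sqrt m$, this proves (4). If $\tau\le m$, then $\tau\sqrt m\le m\sqrt\tau$ and $\tau\log^2\tau\le Cm\sqrt\tau$. ■

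**Proof [Theorem 2]** A test with power $2/3$ on $\mathcal C$ has power at least $2/3-m\delta$ on $\mathcal C^\delta$. For the first assertion, take $\delta=1/(10m)$. In both cases, Proposition 6 then applies with $L=\ell=\tau$. It gives $\rho\ge1/200$ and $J_*\le Ck_0$.

Evaluate $f_J$ on a sufficiently large constant number of disjoint groups of $J_*$ blocks, with an independent copy of $J$ for each group. Reject when the average is at least $\rho/2$. The level is at most $1/6$ by Markov's inequality. The power for i.i.d. blocks is at least $0.9$ by Chebyshev's inequality. By (5), the number of observations used is at most

$$
Ck_0\tau=C[\tau+m\log(eM/\delta)].
$$

The law $\lambda$ is a product law, so (3) implies $2/3\le M^me^{-\tau}$. Hence $\tau\le m\log(eM)$, and the term $\tau$ is absorbed. ■

**Proof [Theorem 3]** All three examples use one construction. Finite alphabets are regarded as subsets of $\mathbb R^d$, and tests first send any other value to a fixed letter.

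*Construction.* Let $F_0$ be a background law. Put $\ell=\lfloor\tau/(5p)\rfloor\ge4$ and $v=(2\ell+1)p$, so that $\tau/5\le v\le\tau/2$. A *packet* is a list of $\ell$ tuples of $p$ symbols. Let $R$ be a law of packets, and let $Q$ be the average of the laws of its $\ell$ tuples.

Mark each integer independently with probability $1/v$. A packet starts at $t$ if $t$ is marked and the $v-1$ preceding integers are not. For each such $t$, draw an independent packet from $R$, and write its tuples starting at $t,\ t+2p,\ \dots,\ t+2p(\ell-1)$. Fill all other places with independent draws from $F_0$.

The resulting sequence is stationary. Each $Y_t$ is a function of independent variables indexed by $(t-2v,t]$, so $\beta(\tau)=0$. A tuple starts at a given time with probability

$$
\kappa=\frac\ell v\left(1-\frac1v\right)^{v-1}\in\left[\frac1{7p},\frac1{2p}\right].
$$

A window meets at most one tuple. The window law is therefore

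$$
Q^*=\kappa Q+\kappa\sum_{0<|o|<p}Q^{[o]}+[1-(2p-1)\kappa]\,F_0^{\otimes p}, \tag{18}
$$

where each $Q^{[o]}$ is a product of a proper marginal of $Q$ and copies of $F_0$.

At most $5n/\tau+2$ packets meet $\{1,\dots,n\}$. Now let $R$ be random, with $Q^*\in\mathcal C$ almost surely, and let $k\ge5n/\tau+2$. Suppose that the joint law of $k$ packets, averaged over $R$, is within distance $0.3$ of the law of i.i.d. symbols from $F_0$. The same then holds for $Y_1,\dots,Y_n$. Since $0.3<1/3$, it follows that $n(\mathcal C,\tau)>n$.

*Part (i).* Let $F_0=\nu$ be uniform on $K$ letters. Put $S=K^p$ and $\varepsilon=1/[30p(p+1)]$. Let $\mathcal C$ consist of the laws $Q\le4\lambda$ at distance at least $\varepsilon$ from every product law. Take $\delta_0\le\varepsilon/2$. By (ADK), $K$ can be chosen so that $\mathcal C$ is $(m,\delta_0)$-testable and $S$ is of order $m^2$. Below, $o(1)$ refers to $m\to\infty$, uniformly in $\tau\le m$.

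Independently for each of the $S$ cells, place $0$, $1$ or $3$ balls in the cell with probabilities $1/3$, $1/2$ and $1/6$. The first three factorial moments of this number equal one, as for a Poisson variable of mean one. Matching moments in this way is a standard device; see Raskhodnikova et al. (2009).

List the balls in uniformly random order, identifying each ball with its cell. Cut the list into $T$ packets, discarding fewer than $\ell$ balls. Let $R$ be uniform on these $T$ packets.

Since $\ell=o(S)$, Chebyshev's inequality shows that the following hold with probability $1-o(1)$.

- The number of retained balls is $T\ell=(1+o(1))S$, so that $Q\le4\lambda$.
- At least a quarter of the cells are empty, so that $\|Q-\lambda\|\ge1/4$.
- Every proper marginal of $Q$ is within $o(1)$ of uniform. Indeed, before discarding, each marginal count is a sum of at least $K$ independent counts, so its mean relative deviation is $O(K^{-1/2})$.

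By (18), on this event $Q^*\le4\lambda$ and $\|Q^*-\lambda\|\ge1/(28p)-o(1)$, and the marginals of $Q^*$ are within $o(1)$ of $\nu$. If a product law were within $\varepsilon$ of $Q^*$, its factors would be within $\varepsilon+o(1)$ of $\nu$. This would give $\|Q^*-\lambda\|\le(p+1)\varepsilon+o(1)$, a contradiction. Hence $Q^*\in\mathcal C$ with probability $1-o(1)$. Conditioning on this event changes distances by $o(1)$.

Let $n=\lfloor c_1m\sqrt\tau\rfloor$ and $k=\lceil5n/\tau\rceil+2$. Except with probability at most $Ck^2\ell/S+o(1)\le Cc_1^2+o(1)$, the $k$ packets drawn have distinct indices. Given the cell counts, their tuples are then distributed as the first $n_1=k\ell$ balls of the list. Here $n_1\le c_1m^{3/2}+m$.

To compare these balls with an i.i.d. sample, put $q=(2n_1+m)/S$ and keep each ball independently with probability $q$. The number kept in a cell has generating function $\sum_{j\le3}q^j(z-1)^j/j!$. Its distance from the Poisson law of mean $q$ is therefore at most

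$$
\tfrac12\sum_{j\ge4}(2q)^j/j!\le q^4 .
$$

So the vector of kept counts is within $Sq^4\le Cc_1^4+o(1)$ of a vector of independent Poisson variables.

Listed in random order, the kept balls can be realized as an initial segment of the original list. In the Poisson model, the same listing gives i.i.d. uniform cells, and there are at least $n_1$ of them with probability $1-o(1)$.

Altogether, the $k$ packets are within $C(c_1^2+c_1^4)+o(1)$ of i.i.d. uniform symbols. This is below $0.3$ when $c_1$ is small and $m\ge m_0$.

*Part (ii).* Use the alphabet $\{0,1\}$ with $\nu$ uniform, so that (3) holds with $M=2^p$. Let $F_0$ be the point mass at $0$. A packet consists entirely of ones with probability $14p\delta$, and entirely of zeros otherwise. Let $\mathcal C=\{Q^*\}$.

Under any law within $\delta$ of $Q^*$, the first two components both equal one with probability at least $\delta$. Each of them equals one with probability at most $8p\delta$.

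Take $m=\lceil3/\delta\rceil\le4/\delta$ independent windows. Reject if some window begins with $(1,1)$ and each of the first two components shows at most $320p$ ones in the sample. By Markov's inequality, the power is at least $1-e^{-3}-0.2>2/3$. Under a product law, conditioning on the two numbers of ones bounds the level by $(320p)^2/m$. This is at most $1/3$ for $\delta\le\delta_0$.

On the other hand, $k$ packets contain only zeros except with probability at most $14p\delta k$. With $k=\lceil5n/\tau\rceil+2$, this is below $0.3$ when $n\le c\tau/\delta$ and $\delta\le\delta_0$.

*Part (iii).* The dependence is hidden behind a key, and the key is distributed by additive secret sharing (Benaloh and Leichter, 1990).

Let $k=\lfloor c_1m\rfloor$, $T=8k^2$ and $H=8(k\ell)^2$. Consider $T$ words of $\ell$ positions each. Let $\mathcal I$ be the collection of all sets of $k+1$ positions lying in distinct words. Let $\mathbb G$ be the compact group $\{\pm1\}^H\times\mathbb R/\mathbb Z$, written additively.

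A symbol is a triple $(s,u,b)\in\mathbb G^{\mathcal I}\times\{1,\dots,H\}\times\{\pm1\}$. This space is Borel isomorphic to $\mathbb R^d$. Let $F_0$ be its uniform law.

Draw a uniform key $\chi\in\{\pm1\}^H$. Attach a share $s_a\in\mathbb G^{\mathcal I}$ to each position $a$ as follows. Independently for each $I\in\mathcal I$, the coordinates $s_a[I]$ are uniform subject to the single constraint

$$
\sum_{a\in I}s_a[I]=(\chi,0).
$$

Almost surely, the shares are distinct, and for $I'\ne I$ the last component of $\sum_{a\in I}s_a[I']$ is not zero.

To draw a packet, choose a word uniformly. For each of its positions $a$, draw a tuple from $F_0^{\otimes p}$ and make two changes. The share of the first symbol is set to $s_a$. The sign of the second symbol is set to $b_2=\chi(u_1)b_1$. Let $\mathcal C$ be the class of resulting window laws, over all keys and all shares with the two almost sure properties above.

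In $k$ packets, the words are distinct and the values $u_1$ are distinct, except with probability at most $k^2/T+(k\ell)^2/H=1/4$. Every $I\in\mathcal I$ contains a position outside the $k$ chosen words. So the observed shares are independent, uniform, and independent of $\chi$. The signs $\chi(u_1)$ are then independent and uniform as well. The $k$ packets are thus within $1/4$ of i.i.d. symbols, and $n(\mathcal C,\tau)>\lfloor(k-2)\tau/5\rfloor$.

It remains to construct the test from independent windows. Take $\delta_0\le1/(140p)\le\kappa/20$, and let the window law be within $\delta_0$ of some $Q^*\in\mathcal C$. As long as at most $k$ words have been seen, the first symbol of a new window carries a share from a new word with probability at least $\kappa(1-k/T)-\delta_0\ge\kappa/2$. Hence, with probability at least $0.9$, a sample of $m_1=Ck$ windows contains shares from $k+1$ distinct words.

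For each set of $k+1$ of these windows, add the shares of their first symbols. If some coordinate of the sum has the form $(\chi',0)$, record $\chi'$ for the first such coordinate. This produces at most $2^{m_1}$ candidates. With probability at least $0.9$, the true key is among them.

On $m_2$ further windows, reject if the empirical covariance of $\chi'(u_1)b_1$ and $b_2$ exceeds $\kappa/2$ for some candidate $\chi'$. Under a product law, all the true covariances are zero. For the true key, the covariance is $\kappa$ under $Q^*$, and at least $\kappa-4\delta_0\ge0.8\kappa$ after perturbation.

By Hoeffding's inequality, each empirical covariance is within $\kappa/4$ of its true value, except with probability at most $6e^{-cm_2}$. Take $m_2=Cm_1$. A union bound gives level at most $1/3$ and power at least $2/3$. Finally, $m_1+m_2\le m$ when $c_1$ is small. ■

**Proof [Corollary 8]** The map $Q^{(B)}\mapsto\Delta_B$ is Lipschitz in total variation, with a constant depending only on $p$. It vanishes on product laws. So, with $\delta=c\varepsilon$, every law in $\mathcal C^\delta$ has a marginal $Q^{(B)}$ with $|B|\le q$ at distance at least $c\varepsilon$ from all product laws.

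Apply (ADK) to each such $B$, and use a majority vote to reduce its error probabilities below $2^{-p}/3$. Rejecting when any of these tests rejects gives $m(\mathcal C^\delta)\le CK^{q/2}/\varepsilon^2$. The result follows from Theorem 1 with $\nu$ uniform and $M=K^p$. ■

**Proof [Corollary 9]** Repeat the proofs of Proposition 6 and Theorem 1 with windows of length one, $\nu$ uniform and $M=K$. No discretization is needed. The only other use of the form of the null hypothesis was that the added noise preserves it.

Take instead the noise rate $\eta=\min\{\delta/2,1/(100m)\}$. Under the noisy version of any law in $\mathcal N$, the given test rejects with probability at most $1/3+1/100$. A majority vote over a constant number of copies therefore still has level $e^{-28}$ under these laws. The rest is unchanged, with $D=\log(2K/\eta)\le C\log(eKm/\delta)$. ■

## References

J. Acharya, C. Daskalakis, and G. Kamath. Optimal testing for properties of distributions. In *Advances in Neural Information Processing Systems 28*, 2015.

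M. Albert, B. Laurent, A. Marrel, and A. Meynaoui. Adaptive test of independence based on HSIC measures. *The Annals of Statistics*, 50(2):858–879, 2022.

J. Benaloh and J. Leichter. Generalized secret sharing and monotone functions. In *Advances in Cryptology, CRYPTO '88*, pages 27–35. Springer, 1990.

T. B. Berrett, I. Kontoyiannis, and R. J. Samworth. Optimal rates for independence testing via U-statistic permutation tests. *The Annals of Statistics*, 49(5):2457–2490, 2021.

M. Bilodeau and A. Guetsop Nangue. Tests of mutual or serial independence of random vectors with applications. *Journal of Machine Learning Research*, 18:1–40, 2017.

L. Birgé and P. Massart. Minimum contrast estimators on sieves: exponential bounds and rates of convergence. *Bernoulli*, 4(3):329–375, 1998.

G. Blanc and G. Valiant. Adaptive and oblivious statistical adversaries are equivalent. In *Proceedings of the 57th ACM Symposium on Theory of Computing*, 2025.

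C. Daskalakis, N. Dikkala, and N. Gravin. Testing symmetric Markov chains from a single trajectory. In *Conference on Learning Theory*, 2018.

G. De Palma, M. Fanizza, C. Mowry, and R. O'Donnell. Non-iid hypothesis testing: from classical to quantum. arXiv:2510.06147, 2025.

I. Diakonikolas, T. Gouleakis, D. M. Kane, J. Peebles, and E. Price. Optimal testing of discrete distributions with high probability. In *Proceedings of the 53rd ACM Symposium on Theory of Computing*, 2021.

S. Fried and G. Wolfer. Identity testing of reversible Markov chains. In *International Conference on Artificial Intelligence and Statistics*, 2022.

E. Friedgut. Sharp thresholds of graph properties, and the k-SAT problem, with an appendix by J. Bourgain. *Journal of the American Mathematical Society*, 12(4):1017–1054, 1999.

S. Garg, C. Pabbaraju, K. Shiragur, and G. Valiant. Testing with non-identically distributed samples. arXiv:2311.11194, 2023.

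C. Genest and B. Rémillard. Tests of independence and randomness based on the empirical copula process. *Test*, 13(2):335–370, 2004.

K. Ghoudi, R. J. Kulperger, and B. Rémillard. A nonparametric test of serial independence for time series and residuals. *Journal of Multivariate Analysis*, 79(2):191–218, 2001.

R. Impagliazzo, C. Moore, and A. Russell. An entropic proof of Chang's inequality. *SIAM Journal on Discrete Mathematics*, 28(1):173–176, 2014.

I. Kim, S. Balakrishnan, and L. Wasserman. Minimax optimality of permutation tests. *The Annals of Statistics*, 50(1):225–251, 2022.

I. Kojadinovic and J. Yan. Tests of serial independence for continuous multivariate time series based on a Möbius decomposition of the independence empirical copula process. *Annals of the Institute of Statistical Mathematics*, 63(2):347–373, 2011.

M. Li, Y. Xu, and Z. Zhou. Testing for serial independence via auto Hilbert-Schmidt independence criterion. arXiv:2605.22025, 2026.

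Y. Polyanskiy and Y. Wu. Strong data-processing inequalities for channels and Bayesian networks. In *Convexity and Concentration*, pages 211–249. Springer, 2017.

S. Raskhodnikova, D. Ron, A. Shpilka, and A. Smith. Strong lower bounds for approximating distribution support size and the distinct elements problem. *SIAM Journal on Computing*, 39(3):813–842, 2009.

A. Samorodnitsky. On the entropy of a noisy function. *IEEE Transactions on Information Theory*, 62(10):5446–5464, 2016.

S. Shekhar and A. Ramdas. Nonparametric two-sample testing by betting. *IEEE Transactions on Information Theory*, 70(2):1178–1203, 2024.

M. Sion. On general minimax theorems. *Pacific Journal of Mathematics*, 8(1):171–176, 1958.

G. Wolfer and A. Kontorovich. Minimax testing of identity to a reference ergodic Markov chain. In *International Conference on Artificial Intelligence and Statistics*, 2020.

S. Yao, Y. Zhou, and Y. Zhang. A spectral boundary for independence learnability. arXiv:2610.38999, 2026.

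B. Yu. Rates of convergence for empirical processes of stationary mixing sequences. *The Annals of Probability*, 22(1):94–116, 1994.
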